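# One Near-Optimal Sketch for All Stable Symmetric Similarities of Weighted Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for weighted sets are usually designed for one similarity measure at a time. For weighted Jaccard similarity, Haeupler, Manasse and Talwar obtain a fast and small sketch by rounding the weights at several scales and hashing the result into bins. We show that a sketch built on these two ideas is nearly optimal for every measure that is *symmetric* (unchanged when elements are renamed) and *stable* (insensitive to small relative changes in the weights, their differences, and the number of elements of each kind). The measure need not be a norm, a metric or a sum over elements, and it may be chosen after the sketches are stored.

For a universe of size $n$, integer weights up to $M$, and parameters $k$ and $\eta$, the sketch has $k\cdot\mathrm{poly}(\log(nM)/\eta)$ bits. Given ideal hash functions, it takes $\mathrm{poly}(\log(nM)/\eta)$ time per nonzero weight. From two sketches, a decoder builds a synthetic pair of weighted sets in time $\mathrm{poly}(n,M,k,1/\eta)$.

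With probability $1-\eta$, the following holds for all symmetric measures at once. Suppose that some $k$-bit sketch, linear or not, estimates the measure with error $E$ on a slightly larger and finer grid of weights. Then the value of the measure on the synthetic pair is correct up to $2E+2\omega$, where $\omega$ is its sensitivity to relative changes of size $\eta$. A slower decoder achieves $E+2\omega$. The polylogarithmic overhead has a large exponent, and we make no claim of practicality.

## 1 Introduction

Systems that detect near-duplicates keep a short sketch of each document and compare the sketches. The notion of similarity is fixed when the sketches are made, and changing it generally means reading the corpus again.

Each notion has its own algorithms. Min-wise hashing [9] estimates Jaccard similarity, SimHash [10] estimates angles, and consistent weighted sampling [20, 23] extends min-wise hashing to real weights. Haeupler, Manasse and Talwar [16] gave a particularly simple treatment of weights. They scale a weighted set by a few powers of a constant, round the scaled weights at random, and hash the resulting items into bins with the method of Li, Owen and Zhang [22]. They keep the number of scales small by declining to estimate similarities below a threshold.

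These steps make little use of the formula for Jaccard similarity, which suggests asking how far they reach. If a similarity of weighted sets can be sketched at all, can it be sketched by rounding at several scales and hashing into bins, in about as many bits?

Universality theorems are known for two restricted families of functions of the difference $x-y$: sums $\sum_u g(|x_u-y_u|)$ [7, 8] and symmetric norms [6]. Their benchmark is a streaming algorithm. Most similarities are not functions of $x-y$. Moreover, a sketch that sees each weight whole may process it nonlinearly, as the sketch of [16] does.

In this paper we answer the question for all stable symmetric measures, up to a polylogarithmic factor in size. For each budget $k$ we construct one sketch that competes with every $k$-bit sketch for every such measure. The competing sketch may be nonlinear and arbitrarily slow. We require only that it work on a slightly larger and finer grid of weights than ours. Our size is linear in $k$, so the result also covers hard measures whose sketches need $n^{\Omega(1)}$ bits.

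The decoder does not need to know the measure. It turns two sketches into two synthetic weighted sets, on which the user evaluates any measure of interest. The synthetic sets may look very different from the true ones. The main work is to prove that, after a small perturbation and a random renaming of elements, no $k$-bit sketch can tell the synthetic pair from the true pair.

## 2 Background

A weighted set is a vector $x\in\mathbb R_{\ge0}^n$. Given two weighted sets $x,y$, each element $u$ has a *pair* of weights $p_u=(x_u,y_u)$. The multiset of these $n$ pairs is the *profile* of $(x,y)$. A measure $F(x,y)$ is *symmetric* if it depends only on the profile.

Errors will be additive, and multiplicative approximation is covered by taking logarithms. We therefore allow the value $-\infty$, which is at distance $0$ from itself and at infinite distance from every real number.

For reals $s,s'$, let $\rho(s,s')=|\ln(s/s')|$ if $ss'>0$. Let $\rho(0,0)=0$, and let $\rho=\infty$ in all other cases. Pairs $(s,t)$ and $(s',t')$ are *$\eta$-close* if
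$$\rho(s,s')\le\eta,\qquad \rho(t,t')\le\eta,\qquad \rho(s-t,s'-t')\le\eta .$$
Two profiles are *$\eta$-close* if, after the pairs $(0,0)$ are dropped, they can be split into groups $P_1,\dots,P_m$ and $P'_1,\dots,P'_m$ such that for each $i$:

- $\rho(|P_i|,|P'_i|)\le\eta$, and
- every pair of $P_i$ is $\eta$-close to every pair of $P_i'$.

The *sensitivity* $\omega_F(\eta)$ is the supremum of $|F(P)-F(P')|$ over $\eta$-close profiles. Informally, $F$ is stable if $\omega_F(\eta)$ is small for small $\eta$. Our bounds contain $\omega_F$ explicitly.

Many measures are stable. Let $g\ge0$ satisfy $g(0,0)=0$, and suppose $\rho(g(p),g(p'))\le c\eta$ for $\eta$-close pairs. Examples are
$$\min(s,t),\quad \max(s,t),\quad st,\quad |s-t|^q,\quad \mathbf 1[s\ne t],\quad (\sqrt s-\sqrt t)^2,\quad \frac{(s-t)^2}{s+t}.$$
For every symmetric norm, $F=\ln\|(g(p_u))_u\|$ has $\omega_F(\eta)\le(c+1)\eta$. Indeed, any $l_i$ entries from $P_i'$ can be compared with $\min(l_i,|P_i|)\ge e^{-\eta}l_i$ entries from $P_i$. So for every $l$, the sum of the $l$ largest entries changes by a factor of at most $e^{(c+1)\eta}$. By Ky Fan dominance, so does the norm.

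Lipschitz combinations of these measures are also stable. In particular, the logarithms of the weighted Jaccard similarity, the Jaccard distance, the cosine, and any ratio $\|\min(x,y)\|/\|\max(x,y)\|$ of symmetric norms have sensitivity $O(\eta)$.

### Other Related Work

Faster sketches for Jaccard similarity itself appear in [12, 13]. Characterizations of sketchability are known for norms at constant size and approximation [4], and for families of information divergences under streaming updates [15]. Abdullah et al. [1] show that seeing whole weights helps for some divergences.

The closest result to ours is due to Błasiok, Braverman, Chestnut, Krauthgamer and Yang [6]. They give a linear sketch that is optimal among turnstile streaming algorithms, up to polylogarithmic factors, for every symmetric norm. We treat a much larger class of measures and compete with all sketches. Their sketch supports additive updates to a weight, and ours does not.

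For unweighted sets, Ghazi, Kamath and Sudan [14] determine the interactive communication complexity of every symmetric problem, up to a polynomial and an additive logarithm, with no stability assumption. Huang and Ye [18] study larger alphabets in the interactive and quantum models. In distribution testing, Valiant's canonical tester [25] and the plug-in estimator of [2] each handle many symmetric properties with one algorithm. The form of our theorem follows theirs.

Our algorithm uses random sign sketches [3], CountSketch [11], and the subsampling of Indyk and Woodruff [19]. As in spectral sparsification from sketches [21], it measures decoding error in the norm given by an inverse Gram matrix. Lemma 4.1 adapts the path argument behind the $\ell_\infty$ lower bounds of [5, 24]. What is new is the feature map together with the proof that whatever it fails to reveal is hidden, up to a small perturbation, from every small sketch.

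## 3 Algorithm rationale and design

Fix integers $n,M\ge2$ and $k\ge1$, and a real $0<\eta\le1/10$. Write $\Lambda=\log_2(nM)/\eta$. Our inputs have weights in $\{0,\dots,M\}$. As in [16], hash functions are fully random and take unit time.

A *$k$-bit scheme* consists of two maps $A_1,A_2$ with $k$-bit outputs and a shared random seed $\xi$, together with an estimator that sees $\xi$, $A_1(x,\xi)$ and $A_2(y,\xi)$. It *has error $E$ for $F$* if its estimate is within $E$ of $F(x,y)$ with probability at least $2/3$, whenever all weights lie in
$$\mathcal W=\{\text{multiples of }\eta/10\text{ in }[0,2M]\}.$$

We will describe algorithms *Sketch* and *Decode*. Two sketches determine a finite set of synthetic inputs, called *candidates*, and *Decode* outputs one of them.

**Theorem 3.1.** *The algorithms have the following properties.*

1. *(Size) A sketch has $k\Lambda^{O(1)}$ bits.*
2. *(Time) Sketch takes time $(|\mathrm{supp}(x)|+k)\Lambda^{O(1)}$. Decode takes time $\mathrm{poly}(n,M,k,1/\eta)$.*

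*Further, fix $x,y\in\{0,\dots,M\}^n$. With probability at least $1-\eta$, the following hold simultaneously for all symmetric $F$ and all $E$ such that some $k$-bit scheme has error $E$ for $F$ on $\mathcal W$.*

3. *(Plug-in error) The output $(\hat x,\hat y)$ of Decode satisfies $|F(\hat x,\hat y)-F(x,y)|\le2E+2\omega_F(\eta)$.*
4. *(Near-optimal error) If $F^*$ is the maximum of $F$ over all candidates, then $|F^*-E-F(x,y)|\le E+2\omega_F(\eta)$.*

The construction has two parts. We first replace each weight by a short feature vector, and identify changes to the input that no small sketch can detect. We then hash the feature vectors so that the input can be recovered up to changes of this kind.

### 3.1 Weights to Features Reduction

Put
$$\varepsilon=\frac{\eta}{100\log_2(2n)},\qquad w=\frac{\varepsilon}{30},\qquad J=\lceil 20/\varepsilon\rceil .$$
From now on we name a weight by its logarithm, its *position*, with $\ln0=-\infty$. A pair is written $p=(a,b)$, with *left end* $a$ and *right end* $b$. If both ends are finite, its *gap* is $d=b-a$. Define the metric
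$$\mathrm{dist}(p,p')=\max\{|a-a'|,\ |b-b'|,\ \rho(d,d')\},$$
where the last term is dropped if an end is $-\infty$.

Pairs at distance $\delta$ are $2\delta$-close. This follows because positive weights satisfy $|s-t|=\max(s,t)(1-e^{-|d|})$, and $\ln(1-e^{-z})$ is a 1-Lipschitz function of $\ln z$.

**Cells.** An *integer pair* is one with weights in $\{0,\dots,M\}$. If its gap is defined and nonzero, then $1/M\le|d|\le\ln M$. Partition the integer pairs into *cells* according to $\lfloor a/w\rfloor$, $\lfloor b/w\rfloor$ and, where defined, the sign of $d$ and $\lfloor(\ln|d|)/w\rfloor$. There are $Q=\Lambda^{O(1)}$ cells, each of diameter at most $w$. Fix a representative $p_\kappa=(a_\kappa,b_\kappa)$ of each cell $\kappa$, and write $d_\kappa$ for its gap.

A *table* assigns nonnegative integers with sum $n$ to the cells. We identify a table $N'$ with the profile that has $N'(\kappa)$ copies of $p_\kappa$. The *true table* $N$ counts the pairs of $(x,y)$ in each cell. It is $\eta$-close to the profile of $(x,y)$.

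**Features.** The *nodes* are $-\infty$ and the positions $0,w,2w,\dots,\lceil(\ln M)/w\rceil w$. Let $h_{-\infty}$ be the indicator of $-\infty$, and for a finite node $v$ let
$$h_v(a)=\max(0,\ 1-|a-v|/w).$$
The *scales* are $\sigma=w2^{-i}$ for $0\le i\le\lceil\log_2M\rceil$. For a scale $\sigma$ and a residue $m$ modulo $J$, let
$$\psi_{\sigma,m}(a)=\sum_{z\equiv m\ (\mathrm{mod}\ J)}\max(0,\ 1-|a/\sigma-z|).$$
The *features* are the functions $h_v$ and, for finite $v$, the products $h_v\psi_{\sigma,m}$.

Thus $h_v(a)$ is the probability that randomized rounding sends $a$ to the node $v$. Similarly, $\psi_{\sigma,m}(a)$ is the probability that rounding at scale $\sigma$ gives residue $m$. Unlike [16], we keep the probabilities and do not sample. Sampling would add squared noise of order $|d|/\sigma$ for an element with a tiny gap $d$, whereas the probabilities add only order $(d/\sigma)^2$. The square is what matches the lower bound.

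Let $\Phi(a)$ be the vector of features. Let $\Delta(p)=(\Phi(a),-\Phi(b))$, whose dimension is $D=\Lambda^{O(1)}$. The entries of $\Phi$ are rounded to multiples of $1/(1000nD)$. The input $(x,y)$ determines a matrix and a norm:
$$G=I+\sum_u\Delta(p_u)\Delta(p_u)^{\mathsf T},\qquad \|Y\|_*^2=Y^{\mathsf T}G^{-1}Y .$$

A table $N'$ is *$K$-reachable* from $(x,y)$ if there are nonnegative integers $f(\kappa,\kappa')$ such that:

- **(a)** each row sum $\sum_{\kappa'}f(\kappa,\kappa')$ lies in $[(1-2\varepsilon)N(\kappa),\,N(\kappa)]$;
- **(b)** each column sum $\sum_{\kappa}f(\kappa,\kappa')$ lies in $[(1-2\varepsilon)N'(\kappa'),\,N'(\kappa')]$;
- **(c)** if $f(\kappa,\kappa')>0$, then some $p\in\kappa$ and $p'\in\kappa'$ satisfy
$$\|\Delta(p)-\Delta(p')\|_*^2\le\frac1{Kf(\kappa,\kappa')}.$$

In words, many elements may move between two cells only if the features barely separate those cells.

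The *$k$-bit distance* between two profiles is the supremum, over $k$-bit schemes, of the total variation distance between the two laws of $(\xi,A_1(x,\xi),A_2(y,\xi))$. Here $(x,y)$ is a uniformly random arrangement of one profile or the other. This distance satisfies the triangle inequality. The following theorem is proved in the next section.

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Let $K\ge k\Lambda^c$, and let $N'$ be $K$-reachable from $(x,y)$. Then there are profiles $P_1,P_2$ with weights in $\mathcal W$ such that:*

1. *(Closeness) $P_1$ is $\eta$-close to the profile of $(x,y)$, and $P_2$ is $\eta$-close to $N'$.*
2. *(Indistinguishability) The $k$-bit distance between $P_1$ and $P_2$ is at most $1/10$.*

### 3.2 Similarity Estimation Scheme

Let $K=\lceil k\Lambda^c\rceil$ and $j^*=\lceil\log_2n\rceil$, and set
$$T=\left\lceil\frac{4(j^*+1)(D+Q/\varepsilon)}{\eta}\right\rceil,\qquad B=630\,QT^2K,\qquad \nu_j=\frac{10\,T2^{-j}}{B}.$$
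For each *level* $j=0,\dots,j^*$, the seed determines a set $S_j$ that contains each element independently with probability $2^{-j}$.

**Algorithm Sketch$(x)$**

1. For each of $\lceil48D^2/\eta\rceil$ independent sign functions $\chi$, store $\sum_u\chi(u)\Phi(\ln x_u)$.
2. For each level $j$, repeat the following $\Theta(\log(n/\eta))$ times with fresh hash functions and signs. Hash $S_j$ into $B$ bins, and store the sum of $\chi(u)\Phi(\ln x_u)$ over each bin.

Placing the sketch of $x$ beside the negated sketch of $y$ gives the same sums for the vectors $\Delta(p_u)$.

**Algorithm Decode**

1. Let $\tilde G$ be $I$ plus the average of $YY^{\mathsf T}$ over the sums $Y$ from step 1 of *Sketch*.
2. For $u\in S_j$, each repetition gives an estimate $Y$ of $\Delta(p_u)$, namely $\chi(u)$ times the sum in the bin of $u$. Call an integer pair $p$ *plausible* for $(j,u)$ if more than half of these estimates satisfy
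$$(Y-\Delta(p))^{\mathsf T}\tilde G^{-1}(Y-\Delta(p))\le2\nu_j .$$
Call a cell plausible if it contains a plausible pair.
3. Output a *candidate*. This is a table $N'$ such that, at every level $j$, the elements of $S_j$ can be assigned fractionally to their plausible cells, with cell totals $m_j$ satisfying $m_0=N'$ and
$$|2^jm_j(\kappa)-N'(\kappa)|\le\varepsilon N'(\kappa)+2T2^j\qquad\text{for all }\kappa. \tag{1}$$

**Theorem 3.3.** *Decode can be implemented in time $\mathrm{poly}(n,M,k,1/\eta)$. For every $x,y\in\{0,\dots,M\}^n$, with probability at least $1-\eta$:*

1. *(Completeness) The true table is a candidate, and Decode finds a candidate.*
2. *(Soundness) Every candidate is $K$-reachable from $(x,y)$.*

### 3.3 Discussion

#### The need for stability and symmetry

Take $x_u\in\{0,u\}$ for $u\le\min(n,M)$, with all other weights zero. The question "does the weight $u$ occur in $x$?" is symmetric and has an exact one-bit scheme. A sketch that answers all these questions needs $\Omega(\min(n,M))$ bits, so some stability assumption is necessary. The questions "is $x_u>0$?" show the same for symmetry.

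#### The effect of a threshold

If $F$ is stable, then so is $\max(F,\alpha)$. Any saving that a scheme gains by ignoring values below a threshold, as in [16], is therefore inherited by our sketch up to its overhead. Theorem 3.1(4) also allows large $E$. Applied to the logarithm of a stable measure, it matches the best tradeoff between size and approximation factor, up to $\Lambda^{O(1)}$ in size and $e^{2\omega_F(\eta)}$ in approximation.

#### A formula for the sketch size

Let $\mathrm{spread}_F(K)$ be the largest value of $|F(N')-F(x,y)|$ over inputs $(x,y)$ and tables $N'$ that are $K$-reachable from them. By Theorem 3.2 and the argument of Section 4.5, every $k$-bit scheme has error at least $\frac12\mathrm{spread}_F(K)-\omega_F(\eta)$. By Theorem 3.3, our sketch gives error at most $\frac12\mathrm{spread}_F(K)+\omega_F(\eta)$. So the tradeoff between size and error is governed by a quantity that mentions no protocols.

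## 4 Proofs

### 4.1 A Useful Lemma

A *point* is a position together with a side, left or right. We view a pair as an edge between a left point and a right point. The next lemma slides the left ends of many pairs along walks, provided the profile contains enough copies of the edges of those walks. The same statement holds with the sides exchanged.

**Lemma 4.1.** *For $i=1,\dots,m$, let $a^i_0,b^i_1,a^i_1,\dots,b^i_\ell,a^i_\ell$ be a walk that starts on the left, and let $c^i$ be a right point. Let the multiset $W$ contain $t$ separate copies of $(a^i_{j-1},b^i_j)$ and of $(a^i_j,b^i_j)$ for each $i$ and $j$. For $0\le h\le\ell$, define the profile*
$$P^{(h)}=W+\sum_i\Big[(a^i_h,c^i)+\sum_{j\le h}(a^i_{j-1},b^i_j)+\sum_{j>h}(a^i_j,b^i_j)\Big].$$
*Then the $k$-bit distance between $P^{(0)}$ and $P^{(\ell)}$ is at most $\sqrt{2k\ell/t}$.*

**Proof.** All the profiles $P^{(h)}$ have the same multiset of left ends. Generate an arrangement $x$ of this multiset as follows. Choose uniformly at random $\ell t$ disjoint ordered blocks of elements $(u_1,u_1',\dots,u_m,u_m')$, indexed by $(j,g)\in[\ell]\times[t]$. Draw independent fair bits $Z_{j,g}$. In block $(j,g)$, give $u_i$ and $u_i'$ the positions $a^i_{j-1}$ and $a^i_j$ if $Z_{j,g}=0$, and exchange them for all $i$ if $Z_{j,g}=1$. Arrange the remaining left ends uniformly outside the blocks.

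Let $V$ consist of the seed, the blocks, and the values of $x$ outside the blocks. Let $A=A_1(x,\xi)$. The bits are independent of each other and of $V$. So, measuring information in nats,
$$\sum_{j,g}I(Z_{j,g};A,V)\le I(Z;A\mid V)\le k .$$
For each $h$, choose $g$ to minimize $I_h=I(Z_{h,g};A,V)$. Then $\sum_hI_h\le k/t$. By Pinsker's inequality, the laws of $(A,V)$ given $Z_{h,g}=0$ and given $Z_{h,g}=1$ are within total variation distance $\sqrt{2I_h}$.

Now build $y$ from $V$. In block $(h,g)$, give $u_i$ the position $c^i$ and $u_i'$ the position $b^i_h$. In every other block $(j,g')$, give both the position $b^i_j$. The pairs inside the blocks form a submultiset of $P^{(h-1)}$ if $Z_{h,g}=0$, and of $P^{(h)}$ if $Z_{h,g}=1$. The leftover multiset is the same in both cases. Choose $y$ outside the blocks uniformly among the assignments that realize it.

Given $Z_{h,g}$, the input $(x,y)$ is independent of the seed, and its law is invariant under permutations. It is therefore a uniform arrangement of $P^{(h-1)}$ or of $P^{(h)}$. The construction of $y$ uses only $V$ and fresh randomness, so the $k$-bit distance between these two profiles is at most $\sqrt{2I_h}$. Summing over $h$ and applying Cauchy–Schwarz proves the lemma. ∎

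### 4.2 Confused Pairs Are Joined by Walks

We now show that if the features barely separate two pairs, then slightly perturbed copies of the input's own pairs supply the walks that Lemma 4.1 needs.

Fix $H\ge1$ and $\varepsilon\le r\le1/4$. Put $R=r+8w$ and $\lambda=(6/(w\varepsilon))^2$.

A *run* is a walk whose $\ell$ edges all lie within distance $R$ of one representative $p_\kappa$, where
$$\ell^2H\le\lambda N(\kappa). \tag{2}$$
We say that $\kappa$ *owns* these edges. Two points are *linked* if they are equal or are joined by a concatenation of runs. Integer pairs $p,p'$ are *confused* if
$$\|\Delta(p)-\Delta(p')\|_*^2\le\frac1{10^4(D+16Q)H}.$$

**Lemma 4.2.** *If $p$ and $p'$ are confused, then at least one of the following holds, with every link made of $O(D)$ runs.*

- *(Move) For every pair $q$ within distance $r$ of $p$, there is a pair $q'$ within distance $r+2\varepsilon$ of $p'$ such that their left ends are linked and their right ends are linked.*
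- *(Exchange) Every pair within distance $r$ of $p$ or of $p'$ has its left end linked to its right end.*

We prepare for the proof with some elementary links and two claims.

**Elementary links.** Let $\gamma_\kappa=\min(1,|d_\kappa|)$ if both ends of $p_\kappa$ are finite, and let $\gamma_\kappa=1$ otherwise. Call $\kappa$ *heavy* if $N(\kappa)\ge H$. For real $0<\sigma\le w$, call it *$\sigma$-strong* if
$$N(\kappa)\min(1,\gamma_\kappa/\sigma)^2\ge H .$$
A $w$-strong cell is $\sigma$-strong, and a $\sigma$-strong cell is heavy. Each of the following links uses at most three runs.

**(L1)** *If $\kappa$ is heavy and $|\tau|\le R$, then the left point $a_\kappa+\tau$ is linked to the right point $b_\kappa+\tau$.*

A single edge suffices.

**(L2)** *Let $\kappa$ be $\sigma$-strong. Two points on the same side are linked by one run if they lie within $R$ of the end of $p_\kappa$ on that side and within $\sigma/w$ of each other.*

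Suppose they are distinct left points. Divide the interval between them at $z_0,z_1,\dots$ into as few equal steps of length at most $\varepsilon\gamma_\kappa/2$ as possible. Walk from $z_{i-1}$ to $z_i$ through the right point $b_\kappa+(z_i-a_\kappa)$. The ends of each edge lie within $R$ of those of $p_\kappa$. Its gap, if defined, is within a factor $1\pm\varepsilon/2$ of $d_\kappa$. The number of edges is at most
$$2+\frac{4\sigma}{w\varepsilon\gamma_\kappa}\le\sqrt\lambda\,\max(1,\sigma/\gamma_\kappa),$$
which gives (2).

**(L3)** *If $\kappa$ is $w$-strong, then all left points within $R$ of $a_\kappa$ and all right points within $R$ of $b_\kappa$ are linked to one another.*

This follows from (L1) and (L2), since $2R\le1$.

**(L4)** *Let $\kappa$ be heavy but not $w$-strong, so that $|d_\kappa|<w$. For every position $z$ within $R-w$ of $a_\kappa$, the left and right points at $z$ are linked.*

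By (L1), the left point $z$ is linked to the right point $z+d_\kappa$. If $d_\kappa\ne0$, then $\kappa$ is $|d_\kappa|$-strong, and (L2) links the right points $z+d_\kappa$ and $z$.

**Tests.** A *test* is a function $\theta(p)=\phi_1(a)-\phi_2(b)$, where each $\phi_i$ is a possibly empty sum of distinct, unrounded features. It is *quiet* if every cell contributes at most $16H$ to $\sum_u\theta(p_u)^2$. For confused pairs and a quiet test,
$$|\theta(p)-\theta(p')|\le1/50. \tag{3}$$
To see this, let $\bar\theta\in\{0,1\}^D$ be the coefficient vector of the test. For every integer pair $q$, the number $\langle\bar\theta,\Delta(q)\rangle$ is within $1/(1000n)$ of $\theta(q)$. Hence $(\bar\theta^{\mathsf T}G\bar\theta)^{1/2}\le1.001\sqrt{(D+16Q)H}$. Now (3) follows from $|\langle\bar\theta,Y\rangle|\le(\bar\theta^{\mathsf T}G\bar\theta)^{1/2}\|Y\|_*$.

**Clusters.** Form a graph on a left copy and a right copy of the nodes.

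- For each $w$-strong cell $\kappa$, *attach* to it the left nodes within $3w$ of $a_\kappa$ and the right nodes within $3w$ of $b_\kappa$. Join all these nodes to one another.
- For each heavy cell $\kappa$ that is not $w$-strong, join the two copies of every node within $3w$ of $a_\kappa$.

The components of this graph are the *clusters*. A cluster is *loose* if it contains an attached node. Any other cluster consists of one node, or of the two copies of one finite node.

For a point $z$ and a cluster $C$, let $\pi_C(z)$ be the sum of $h_v(z)$ over the nodes of $C$ on the side of $z$. Say that $z$ *touches* $C$ if $\pi_C(z)>0$.

**Claim A.** *The test $\theta_C(p)=\pi_C(a)-\pi_C(b)$ is quiet. If $C$ is loose, then all points within $R-4w$ of a node of $C$ on their own side are linked to one another by $O(D)$ runs.*

**Proof.** Consider the contribution of a cell $\kappa$. If $\kappa$ is not heavy, it contributes less than $H$. If it is $w$-strong, all nodes relevant to its pairs lie in one cluster, so it contributes zero.

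Otherwise let $(a,b)\in\kappa$. Every node $v$ with $h_v(b)>0$ lies within $3w$ of $a_\kappa$, so its two copies are in the same cluster. Thus $\theta_C(a,b)$ is the difference between the values of a single $(1/w)$-Lipschitz function at $a$ and at $b$. The contribution is at most $N(\kappa)(2\gamma_\kappa/w)^2<4H$.

For the second statement, give each node the ball of radius $R-4w$ on its side. If two nodes, possibly equal, are attached to the same cell, then (L3) links all points of their balls. If two copies of a node are joined by the second rule, then (L4) links each point of one ball to a point of the other. Following a shortest path to a fixed attached node of $C$ therefore links every point in question to that node. ∎

Call a point $z$ *$\sigma$-free* if any two points on its side that lie within $R-4w$ of $z$, and within $\sigma/w$ of each other, are linked by at most seven runs.

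**Claim B.** *Let $p=(a,b)$ and $p'=(a',b')$ be confused, with $a$ and $b$ finite. Let $\sigma$ be a scale with $2\sigma\le|d|\le(J-2)\sigma$. If neither $a$ nor $b$ is $\sigma$-free, then $|a-a'|\le2w$, $|b-b'|\le2w$, and $d-d'$ is within $4\sigma$ of a multiple of $J\sigma$.*

**Proof.** Choose a feature $\phi=h_v\psi_{\sigma,m}$ with $\phi(a)\ge1/4$. It is $(2/\sigma)$-Lipschitz and vanishes farther than $2w$ from $a$. The condition on $d$ gives $\phi(b)=0$. Since $a$ is not $\sigma$-free, (L2) shows that no $\sigma$-strong cell has $|a_\kappa-a|\le3w$. We find a quiet test in each of two cases.

*Case 1: no heavy cell has $|a_\kappa-a|\le3w$.* Then the test with $(\phi_1,\phi_2)=(\phi,0)$ is quiet.

*Case 2: some heavy cell has $|a_\kappa-a|\le3w$.* This cell is not $w$-strong. By (L4), the left and right points at every position within $R-4w$ of $a$ are linked. If some $\sigma$-strong cell had its right end within $3w$ of $a$, these links and (L2) would make $a$ $\sigma$-free. So no $\sigma$-strong cell has either end within $3w$ of $a$. For the test with $(\phi_1,\phi_2)=(\phi,\phi)$, the $\sigma$-strong cells therefore contribute zero. Any other cell contributes at most $16N(\kappa)\min(1,\gamma_\kappa/\sigma)^2<16H$, so this test is quiet.

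In both cases the quiet test has value $\phi(a)\ge1/4$ at $p$. By (3) it is positive at $p'$, so $\phi(a')>0$. Hence $|a-a'|\le2w$, and $a-a'$ is within $2\sigma$ of a multiple of $J\sigma$. The same argument applies on the right side, and the claim follows. ∎

**Proof of Lemma 4.2.** Say that the left ends $a,a'$ *match* if $|a-a'|\le2w$ or if they touch a common loose cluster. Define matching of the right ends in the same way. A *translate* of a pair is obtained by adding the same real number to both ends. Each link below is a concatenation of $O(1)$ of the links already constructed, so it has $O(D)$ runs.

*Step 1: if the ends match on both sides, then (Move) holds.* Let $q=(\tilde a,\tilde b)$ be within distance $r$ of $p$.

If both sides match through loose clusters, take $q'=p'$ and apply Claim A.

Suppose the left ends match through a loose cluster and $|b-b'|\le2w$. Let $q'$ be the translate of $p'$ with right end $\tilde b$, taking $q'=p'$ if $b=-\infty$. The translation is by at most $r+2w$. Both left ends are then within $r+3w\le R-4w$ of nodes of the cluster, so Claim A links them. The case with the sides exchanged is the same.

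It remains to treat the case where $|a-a'|\le2w$ and $|b-b'|\le2w$. If $\mathrm{dist}(p,p')\le2\varepsilon$, take $q'=q$. Otherwise all four ends are finite and $\rho(d,d')>2\varepsilon$. Put $\delta=|d-d'|$ and $\mu=\max(|d|,|d'|)$. Then
$$\varepsilon/M\le\varepsilon\mu\le\delta\le\min(4w,2\mu).$$
So there is a scale with $5\sigma\le\delta<10\sigma$, and it satisfies $2\sigma\le\mu\le10\sigma/\varepsilon\le(J-2)\sigma$.

Apply Claim B to whichever of $p,p'$ has the larger absolute gap. Since $\delta$ is not within $4\sigma$ of a multiple of $J\sigma$, one of the four ends is $\sigma$-free. By symmetry, suppose it is a left end. Let $q'$ be the translate of $p'$ with right end $\tilde b$, so that $\mathrm{dist}(q',p')\le r+2w$. The left ends of $q$ and $q'$ lie within $r+4w=R-4w$ of both $a$ and $a'$. They differ by at most
$$e^r|d|+|d'|\le3\mu\le\sigma/w ,$$
so they are linked.

*Step 2: otherwise, (Exchange) holds.* By symmetry it suffices to consider $p$.

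We first show that $|\theta_C(p)|\le1/10$ for every cluster $C$. The numbers $\theta_C(p)$ sum to zero. At most two are positive and at most two are negative. If one exceeded $1/10$ in absolute value, there would be clusters with $\theta_{C_+}(p)>1/20$ and $\theta_{C_-}(p)<-1/20$. By Claim A and (3), both $a$ and $a'$ would touch $C_+$, and both $b$ and $b'$ would touch $C_-$. A cluster that is not loose has all its nodes at one position. So the ends would match on both sides, contrary to assumption.

Choose $C$ with $\pi_C(a)\ge1/2$. Then $b$ also touches $C$. Let $q=(\tilde a,\tilde b)$ be within distance $r$ of $p$. If $C$ is loose, Claim A links $\tilde a$ to $\tilde b$.

Otherwise $C$ consists of the two copies of a finite node, and $|d|<2w$. By (L4), the left and right points at position $\tilde a$ are linked, and so are those at $\tilde b$. If $d=0$, then $\tilde a=\tilde b$ and we are done.

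If $d\ne0$, choose a scale with $2\sigma\le|d|<4\sigma$. The ends do not match on both sides, so Claim B shows that $a$ or $b$ is $\sigma$-free. The positions $\tilde a$ and $\tilde b$ lie within $r+2w$ of that point and differ by at most $8\sigma$. They are therefore linked on its side. Crossing sides once completes the link. ∎

### 4.3 Proof of Theorem 3.2

We carry out the transport $f$ by slides. The difficulty is that the elements which help one slide may themselves have to be transported. We handle this by doing small transports first, with helpers borrowed from larger ones.

**Routes.** Call $e=(\kappa,\kappa')$ a *route* if $f_e=f(\kappa,\kappa')>0$, and let $p_e,p_e'$ be the pairs given by condition (c). Put
$$K_0=\frac{K}{10^4(D+16Q)},\qquad H_e=K_0f_e,\qquad r_e=\varepsilon(1+\log_2f_e)\le\eta/100 .$$
Take $c$ large enough that $K_0\ge4Q\lambda$. Lemma 4.2 applies to $p_e,p_e'$ with $H=H_e$ and $r=r_e$.

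The *main route* of a cell $\kappa$ with $N(\kappa)>0$ is a largest route leaving it. By (a), its size is at least $N(\kappa)/(2Q)$.

Suppose that $\kappa$ owns an edge in a walk supplied for route $e$, and let $e'$ be its main route. By (2), $N(\kappa)\ge K_0f_e/\lambda$. Hence $f_{e'}\ge2f_e$ and $r_{e'}\ge r_e+\varepsilon$. The edge is within distance $r_e+8w$ of $p_\kappa$, and $\kappa$ has diameter at most $w$. Therefore
$$f_{e'}\ge2f_e,\quad\text{and the edge is within distance }r_{e'}\text{ of }p_{e'}. \tag{4}$$

**Tokens.** Place $f_e$ *blank tokens* on each route $e$. A token stands for an element, and its initial pair is decided when the token is first needed.

To *borrow* a token for an edge, take a blank token from the main route of the edge's owner and declare that edge to be its initial pair. To *return* a token whose current pair is an edge of a walk, put it on the main route of that edge's owner. A returned token is no longer blank.

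Process the routes in order of nondecreasing size. By (4), borrowing and returning involve only later routes. They also preserve the invariant that every nonblank token waiting on a route $e$ is within distance $r_e$ of $p_e$.

When the turn of $e$ comes, give its remaining blank tokens the initial pair $p_e$. Then perform two phases, according to the alternative in Lemma 4.2.

- *(Move).* For each token on the route, with current pair $q$, slide its left end to that of $q'$. In the second phase, slide the right ends. These tokens are now finished.
- *(Exchange).* Each token on the route has a walk from its left end to its right end. Slide its left end to the last left point of this walk. Its pair is now the last edge of the walk, and we return it. In the second phase, take such a walk for $p_e'$ and borrow $f_e$ tokens for its last edge. Slide their left ends backwards along the walk until their pairs equal $p_e'$. These tokens are now finished.

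**Slides.** Each slide follows a walk of even length made of $O(D)$ runs. Split the walk into *steps* of two edges. The steps inside one run form one *piece*, and a step that straddles two runs forms a piece by itself. There are $O(D)$ pieces. If a piece has $\ell_0$ steps, then by (2) every owner $\kappa$ of one of its edges satisfies
$$\ell_0^2\le\frac{\lambda N(\kappa)}{K_0f_e}. \tag{5}$$
By traversing its last edge back and forth, pad the piece to $\ell\le2\ell_0$ steps, where $\ell$ is a power of two.

Within a phase, all tokens traverse their first pieces, then their second pieces, and so on. Pieces with the same index and the same $\ell$ form a *batch*. Since $\ell\le2\sqrt{\lambda n}$, the total number of batches is at most an integer
$$\beta=O(Q^2D\log(\lambda n))=\Lambda^{O(1)},$$
which does not depend on $K$.

Execute each batch by Lemma 4.1 with $t=200\beta^2k\ell$. For each moving token, borrow the $2t\ell$ copies of edges and the $\ell$ further edges that the lemma requires. Afterwards, return each of these helpers according to its current edge. Consecutive profiles have $k$-bit distance at most $1/(10\beta)$, so the total is at most $1/10$.

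**There are enough tokens.** We show by induction over the turns that each route $e$ sees at most $\varepsilon f_e$ borrowings and returns before its own turn. It follows that blank tokens never run out, and that $e$ holds between $(1-\varepsilon)f_e$ and $(1+\varepsilon)f_e$ tokens when its turn comes.

Only main routes are affected, so fix a cell $\kappa$. By the induction hypothesis, each phase of an earlier route $e$ moves at most $2f_e$ tokens, each through $O(D)$ pieces. By (5), a piece that involves $\kappa$ causes
$$O(\beta^2k\ell_0^2)=O\!\left(\frac{\beta^2k\lambda N(\kappa)}{K_0f_e}\right)$$
borrowings and returns. The last edges in (Exchange) cause at most $3f_e$ more, and they involve $\kappa$ only if $f_e\le\lambda N(\kappa)/K_0$. Summing over at most $Q^2$ routes gives
$$O(Q^2D\beta^2\lambda)\cdot\frac{k}{K_0}\,N(\kappa).$$
For a large enough absolute constant $c$, this is at most $\varepsilon N(\kappa)/(2Q)$. That is at most an $\varepsilon$ fraction of the main route of $\kappa$, which completes the induction.

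**The two profiles.** By (a), there are at most $n$ tokens. Let $P_1$ consist of their initial pairs and $P_2$ of their final pairs. Pad these profiles, and all intermediate ones, to size $n$ with elements of weights $(0,0)$.

Group $P_1$ by the source cell $\kappa$ of the route on which each token was first placed. The group has between $(1-2\varepsilon)N(\kappa)$ and $N(\kappa)$ members.

Group $P_2$ by the target cell $\kappa'$ of the route in whose turn each token finished. By (b), the group has between $(1-\varepsilon)(1-2\varepsilon)N'(\kappa')$ and $(1+\varepsilon)N'(\kappa')$ members.

In both profiles, each member of a group is within distance $\eta/100+2\varepsilon+w\le\eta/25$ of every pair in the corresponding cell. It is therefore $(2\eta/25)$-close to every such pair.

Finally, round each weight to the nearest multiple of $\eta/10$. This cannot increase the $k$-bit distance, since a scheme could do the rounding itself. Zero weights stay zero and equal weights stay equal. Every nonzero weight, and every nonzero difference within a pair, has magnitude at least $0.99$ and changes by at most $\eta/10$. The rounded profiles thus have weights in $\mathcal W$ and satisfy the required $\eta$-closeness. ∎

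### 4.4 Proof of Theorem 3.3

Note that $\sum_u\|\Delta(p_u)\|_*^2=\mathrm{tr}(I-G^{-1})\le D$. Let $N_j(\kappa)$ count the elements of $S_j$ whose pair lies in $\kappa$. We use four events.

- **(E1)** $G/2\preceq\tilde G\preceq2G$.
- **(E2)** $\sum_{u\in S_j}\|\Delta(p_u)\|_*^2\le T2^{-j}$ for all $j$.
- **(E3)** $|2^jN_j(\kappa)-N(\kappa)|\le\varepsilon N(\kappa)+T2^j$ for all $j$ and $\kappa$.
- **(E4)** For all $j$ and $u\in S_j$, more than half of the estimates satisfy $\|Y-\Delta(p_u)\|_*^2\le\nu_j$.

A random signed sum $Y$ of all the vectors $\Delta(p_u)$ has $\mathbf E\,YY^{\mathsf T}=G-I$ and $\mathbf E\|Y\|_*^4\le3D^2$. So the expected squared Frobenius norm of $G^{-1/2}(\tilde G-G)G^{-1/2}$ is at most $\eta/16$. Hence (E1) fails with probability at most $\eta/4$.

By Markov's inequality, (E2) fails with probability at most $(j^*+1)D/T$. The variable $2^jN_j(\kappa)$ has variance at most $2^jN(\kappa)$. By Chebyshev's inequality, (E3) fails with probability at most $(j^*+1)Q/(4\varepsilon T)$. These two bounds sum to at most $\eta/4$.

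Given samples that satisfy (E2), each estimate has expected squared error at most $T2^{-j}/B=\nu_j/10$. It therefore meets the bound in (E4) with probability at least $9/10$. By Chernoff and union bounds, (E4) then fails with probability at most $\eta/4$. Assume from now on that all four events hold.

**Completeness.** By (E1) and (E4), the true pair of $u$ is plausible for $(j,u)$. By (E3), the true table is then a candidate, even with $T$ in place of $2T$ in (1).

*Decode* lists the plausible cells by trying all $(M+1)^2$ integer pairs. It solves the linear program in which $N'$ may be fractional and (1) has $T$ in place of $2T$. By integrality of flows, it can round the level-0 assignment to an integral one that changes each cell total by less than one. The new totals satisfy (1), because $1+\varepsilon\le T2^j$. All of this takes the stated time.

**Soundness.** If $p$ is plausible for $(j,u)$, then some estimate belongs both to the majority for $p$ and to the majority in (E4). By (E1) and the triangle inequality,
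$$\|\Delta(p)-\Delta(p_u)\|_*^2\le9\nu_j=\frac1{7QT2^jK}. \tag{6}$$
Define the *level* of $(\kappa,\kappa')$ as the largest $j$ such that $\kappa'$ is plausible for some $(j,u)$ with $u\in S_j$ and $p_u\in\kappa$. Give $(\kappa,\kappa')$ capacity $7QT2^j$, or capacity zero if it has no level. By (6), any integer matrix $f$ within these capacities satisfies (c).

Let $N'$ be a candidate. Put $l(\kappa)=\lceil(1-2\varepsilon)N(\kappa)\rceil$ and $l'(\kappa)=\lceil(1-2\varepsilon)N'(\kappa)\rceil$. We use Hoffman's circulation theorem [17] in the following form. A nonnegative integer matrix within the capacities, with row sums between $l$ and $N$ and column sums between $l'$ and $N'$, exists if for all sets of cells $X,X'$,
$$l(X)\le N'(X')+\mathrm{cap}(X,\overline{X'}),\qquad l'(X')\le N(X)+\mathrm{cap}(\overline X,X'). \tag{7}$$

Consider the first inequality. If no entry of $X\times\overline{X'}$ has a level, then the level-0 assignment sends every element of $X$ into $X'$. So $N(X)\le N'(X')$, which suffices.

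Otherwise let $j$ be the largest level of such an entry. If $j=j^*$, the capacity is at least $n$, which suffices. If $j<j^*$, then at level $j+1$ every sampled element of $X$ is assigned into $X'$. Thus $N_{j+1}(X)\le m_{j+1}(X')$. Now (E3) and (1) give
$$(1-\varepsilon)N(X)\le(1+\varepsilon)N'(X')+6QT2^j .$$
Dividing by $1+\varepsilon$ and allowing for the ceilings,
$$l(X)\le N'(X')+6QT2^j+Q\le N'(X')+\mathrm{cap}(X,\overline{X'}).$$

For the second inequality, let $j$ be the largest level in $\overline X\times X'$. The cases of no level and of $j=j^*$ are as before. Otherwise $m_{j+1}(X')\le N_{j+1}(X)$, and the same computation applies with $N$ and $N'$ exchanged. This proves (7), so $N'$ is $K$-reachable. ∎

### 4.5 Proof of Theorem 3.1

The sketch has $B\Lambda^{O(1)}=k\Lambda^{O(1)}$ counters, each of $O(\log(nD))$ bits. One element affects $\Lambda^{O(1)}$ counters. To skip zero weights, store the sums for $\Phi(\ln x_u)-\Phi(-\infty)$. The omitted terms depend only on the seed, so the decoder can restore them. Together with Theorem 3.3, this proves parts 1 and 2.

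Assume the event of Theorem 3.3, which does not depend on $F$. Let $N'$ be any candidate, and take $P_1,P_2$ from Theorem 3.2. Run a $k$-bit scheme with error $E$ on a random arrangement of $P_1$. Its estimate is within $E$ of $F(P_1)$ with probability at least $2/3$. By indistinguishability, it is within $E$ of $F(P_2)$ with probability at least $2/3-1/10$. These two events intersect, so $|F(P_1)-F(P_2)|\le2E$. Therefore
$$|F(N')-F(x,y)|\le2E+2\omega_F(\eta),$$
which proves part 3.

The true table is a candidate and is $\eta$-close to the profile of $(x,y)$. Hence
$$F(x,y)-\omega_F(\eta)\le F^*\le F(x,y)+2E+2\omega_F(\eta),$$
and part 4 follows. ∎

## 5 Conclusions

For stable symmetric measures, one sketch can do the work of all sketches of a given size. It records rounding probabilities at every scale and hashes them into bins at every sampling rate. It matches any $k$-bit scheme that works on a slightly larger and finer grid of weights, at the cost of a factor $\mathrm{poly}(\log(nM)/\eta)$ in size and twice the sensitivity of the measure in error. In particular, allowing a sketch unlimited computation time saves at most this factor in size.

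The exponent in the overhead is large, and specialized sketches remain far smaller for Jaccard similarity. Reducing the exponent is a natural next step, as is decoding in time polynomial in the sketch size. We also do not know whether a similar theorem holds for measures of three or more weighted sets.
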